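\documentclass[12pt]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[letterpaper,margin=2.5cm]{geometry}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\p}{\mathbf{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\Bin}{\operatorname{Binomial}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title[Sharp concentration for nearest neighbor local depth]
{Sharp concentration of measure for\\ partitioned $K$-nearest neighbor local depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The \texttt{PaNNLD} algorithm of Baron, Darling, Davis and Pettit clusters $n$ objects from triplet comparisons. It treats comparisons outside the $K$-nearest neighbor graph as random, and averages over them. Its authors bound the probability of a resulting error $\theta$ in a cohesion score by $2e^{-K^2\theta^2}$.

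We prove the bound $2e^{-K(n-1)^2\theta^2}$ under the same hypotheses. A Bernstein-type refinement multiplies the exponent by $3$ for small deviations, and a central limit theorem shows that $3$ is best possible. For the cluster threshold we gain a factor of order $n/K$ in the exponent, which is also optimal. Finally, we show how to evaluate \texttt{PaNNLD} to this accuracy in $O(nK(K+\log n))$ steps on every $K$-nearest neighbor graph, however large its hubs.
\end{abstract}

\maketitle

{\small \textbf{MSC class:} Primary: 60E15; Secondary: 62H30, 90C35}

\vspace{.3in}
\begin{center}
\emph{I do desire we may be better strangers.}
\end{center}
\hspace{2.5in} William Shakespeare, \textit{As You Like It}
\vspace{.2in}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\subsection{Cohesion from triplet comparisons}
Suppose each member of a set $S$ of $n$ objects can say which of two other objects resembles it more. Partitioned local depth (\texttt{PaLD}), due to Berenhaut, Moore and Melvin \cite{ber}, turns these answers into a matrix of \textit{cohesion} scores and a \textit{threshold} $\tau$. Two objects are linked when their cohesion reaches $\tau$ in both directions, and clusters are the connected components. Direct evaluation has cubic cost.

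Baron, Darling, Davis and Pettit \cite{bddp} designed a sparse version, \texttt{PaNNLD}. Each object ranks only its neighbors in the undirected $K$-nearest neighbor graph. All remaining pairs receive independent random dissimilarities, and cohesion is replaced by its expectation. The accuracy guarantee \cite[Theorem 4.10]{bddp} bounds the distance between the random quantities and their expectations:
\begin{equation}\label{e:old}
\p[\text{cohesion error}\geq\theta]\leq 2e^{-K^2\theta^2};\qquad
\p[\text{threshold error}\geq\theta/n]\leq 2e^{-4K^2\theta^2/9}.
\end{equation}

\subsection{The scale on which errors matter}
Cohesion scores are small. The random part of a score always lies between $0$ and
\begin{equation}\label{e:range}
\frac{1}{n-1}\log\frac{n}{K+1}\leq\frac{1}{eK},
\end{equation}
as follows from (\ref{e:ladder}) below. For every $\theta$ in this range, the first bound in (\ref{e:old}) exceeds $1$. Clustering decisions are made on the scale $1/n$, up to logarithms, so a guarantee is needed on that scale.

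We show that the error has order $1/(n\sqrt K)$ for a cohesion score, and $1/(n\sqrt{nK})$ for the threshold, in the worst case. For cohesion we also find the exact constant. As in \cite{bddp}, ``error'' refers to the model in which the unqueried comparisons are random.

\subsection{Other work on local depth}
Later papers have taken different directions:
\begin{itemize}
\item generalizations and foundations of cohesion \cite{bfl,moo};
\item communication-optimal and parallel algorithms of cubic cost \cite{dev};
\item extension of a precomputed cohesion network to a new point \cite{fol};
\item rank-based linkage \cite{dgl}, which takes $O(nK^2)$ steps but computes a different statistic.
\end{itemize}
We know of no earlier improvement of (\ref{e:old}).

From \cite[Sections 5--7]{bddp} we borrow the binomial description of a conflict focus, the rank bound behind (\ref{e:ladder}), and the star example, which appears there as a bad case for running time. Our general tools are classical: exponential supermartingales as in Freedman \cite{fre}, H\'ajek's projection \cite{haj}, and the triangle listing idea of Chiba and Nishizeki \cite{chi}.

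\subsection{Outline of the paper}
Section \ref{s:results} recalls the model and states three theorems. The proof of (\ref{e:old}) in \cite{bddp} charges each of about $n^2/2$ random variables with a bound on its largest possible effect. We reveal the variables in increasing order instead. A recurrence in Section \ref{s:averages} makes the resulting martingales explicit, and Sections \ref{s:entries} and \ref{s:threshold} deduce concentration. Section \ref{s:lower} proves the lower bounds, and Section \ref{s:algorithm} gives the algorithm. Two elementary lemmas are proved in the Appendix.

\section{Local depth under stranger randomization}\label{s:results}

\subsection{Promoted and relegated pairs}
We use the terminology of \cite{bddp}. A \textbf{ranking system} gives each $x\in S$ a strict total order $\prec_x$ on $S$ in which $x$ comes first. The next $K_x$ elements form the set $\Gamma_x$ of \textbf{friends} of $x$, where $2\leq K_x<n-1$. Put $K:=\min_x K_x$.

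A pair $\{x,y\}$ is \textbf{promoted} if one member is a friend of the other, and is \textbf{relegated} otherwise. These pairs form complementary graphs $\cP$ and $\cR$ on $S$, in which $x$ has neighborhoods $\cP_x$ and $\cR_x$. Write $d_x:=|\cP_x|\geq K$.

Let $\eta=(\eta_e)_{e\in\cR}$ be independent Uniform$(0,1)$ variables. In the \textbf{stranger randomization} $\prec^\eta_x$, the object $x$ comes first, then $\cP_x$ in the order $\prec_x$, then $\cR_x$ in increasing order of $\eta_{x,y}$.

\subsection{The random cohesion matrix}
Define the half-focus and the conflict focus size by\footnote{Conventions differ on whether $z$ is counted when the three comparisons within $\{x,y,z\}$ form a cycle. Such a triple is necessarily a triangle of $\cP$. The choice affects only the triangle corrections in Section \ref{s:promoted}, and none of our theorems.}
\[
U_{x\|y}:=\{z: z\prec^\eta_x y \text{ and } x\prec^\eta_z y\};\qquad
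N_{x,y}:=|U_{x\|y}|+|U_{y\|x}|.
\]
For $v\in\{x\}\cup\cP_x$, the random cohesion and threshold are
\[
C^\eta_{x,v}:=\frac1{n-1}\sum_{y\neq x}\frac{1_{\{v\in U_{x\|y}\}}}{N_{x,y}};\qquad
\tau^\eta:=\frac1{2n}\sum_x C^\eta_{x,x}.
\]
\texttt{PaNNLD} uses $C^F_{x,v}:=\E[C^\eta_{x,v}]$ and $\tau:=\E[\tau^\eta]$. It links a promoted pair $\{x,v\}$ when $\min\{C^F_{x,v},C^F_{v,x}\}\geq\tau$.

The terms with $y\in\cP_x$ do not depend on $\eta$. They make up the \textbf{promoted cohesion} $C^{\cP}_{x,v}$. For a relegated pair,
\begin{equation}\label{e:N}
N_{x,y}=n-|\{z\in\cR_x\cap\cR_y:\ \min\{\eta_{x,z},\eta_{y,z}\}>\eta_{x,y}\}|.
\end{equation}
Its least possible value is the \textbf{range of influence}
\begin{equation}\label{e:m}
m_{x,y}:=n-|\cR_x\cap\cR_y|=2+|\cP_x\cup\cP_y|.
\end{equation}
Given $x$ and $v$, put $a_y:=0$ if $v\in\cP_x\cap\cP_y$ and $y\prec_v x$, and $a_y:=1$ otherwise. Set
\begin{equation}\label{e:X}
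X_{x,v}:=\sum_{y\in\cR_x}\frac{a_y}{N_{x,y}};\qquad
\Theta:=\sum_{e\in\cR}\frac1{N_e}.
\end{equation}
Then
\begin{equation}\label{e:reduce}
C^\eta_{x,v}=C^{\cP}_{x,v}+\frac{X_{x,v}}{n-1};\qquad
\tau^\eta-\tau=\frac{\Theta-\E\Theta}{n(n-1)}.
\end{equation}

\subsection{Concentration result}

\begin{thm}[SHARP CONCENTRATION OF MEASURE]\label{t:main}
For every ranking system, every choice of friend set sizes, and all $t,\theta>0$, the following hold.
\begin{enumerate}
\item[(i)] If $v\in\{x\}\cup\cP_x$, then $\Var((n-1)C^\eta_{x,v})\leq 1/(6d_x)$, and
\[
\p\Big[|C^\eta_{x,v}-C^F_{x,v}|\geq\frac{t}{n-1}\Big]
\leq 2\exp\Big(-d_x t^2\max\Big\{1,\frac{3}{1+3t}\Big\}\Big).
\]
In particular, $\p[|C^\eta_{x,v}-C^F_{x,v}|\geq\theta]\leq 2e^{-K(n-1)^2\theta^2}$.
\item[(ii)] With $H:=\sum_x 1/(d_x+1)$,
\[
\p\Big[|\tau^\eta-\tau|\geq\frac\theta n\Big]
\leq 2\exp\Big(-\frac{(n-1)^2\theta^2}{2H}\Big)\leq 2e^{-K(n-1)\theta^2/2}.
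\]
\end{enumerate}
\end{thm}

Since $K<n-1$, both parts improve on (\ref{e:old}) for all parameter values. The proofs occupy Sections \ref{s:entries} and \ref{s:threshold}.

\begin{cor}\label{c:links}
Let $0<\delta<1$ and $t:=\sqrt{\log(2n^2/\delta)/K}$. With probability at least $1-\delta$, the rules based on $(C^\eta,\tau^\eta)$ and on $(C^F,\tau)$ make the same linking decision for every promoted pair satisfying
\[
|\min\{C^F_{x,v},C^F_{v,x}\}-\tau|\geq\frac{3t}{2(n-1)}.
\]
\end{cor}

\begin{proof}
By (i) and a union bound, with probability at least $1-\delta$ every entry has error less than $t/(n-1)$. The threshold is half an average of entries, so its error is then less than $t/(2(n-1))$.
\end{proof}

Because $N_{x,y}\leq n$, we always have $\tau\geq1/(2n)$. The margin in Corollary \ref{c:links} is therefore $o(\tau)$ when $K/\log n\to\infty$ and $\delta$ is fixed.

\subsection{Matching lower bounds}

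\begin{thm}[OPTIMALITY]\label{t:lower}
Let $n\to\infty$, with all friend sets of the same size $K=o(n)$.
\begin{enumerate}
\item[(a)] For all ranking systems, and all entries with $d_x+d_v=o(n)$,
\[
\Var((n-1)C^\eta_{x,v})\geq\frac{1-o(1)}{24(d_x+1)}.
\]
\item[(b)] If also $K\to\infty$, there are ranking systems and entries with $d_x=K$ for which $\sqrt{6K}\,(n-1)(C^\eta_{x,v}-C^F_{x,v})$ converges in law to a standard normal variable.
\item[(c)] There are ranking systems with $\Var(n\tau^\eta)\geq c/(nK)$ for large $n$, where $c>0$ is an absolute constant.
\end{enumerate}
\end{thm}

\textbf{Remarks:}
\begin{enumerate}
\item By (a), the variance bound in Theorem \ref{t:main}(i) has the right order on every $K$-nearest neighbor graph, at all entries not involving a vertex of linear degree.
\item By (b), the constants $1/6$ and $3$ cannot be improved. Indeed, suppose a tail bound $Ae^{-bKt^2}$ held for all $t$ below some fixed $t_0>0$. Taking $t=z/\sqrt{6K}$ would bound the normal tail at every $z>0$ by $Ae^{-bz^2/6}$, which forces $b\leq3$.
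\item A tail bound $Ae^{-b\theta^2}$ for all $\theta$ implies variance at most $A/b$. Hence (c) shows that the order $nK$ in Theorem \ref{t:main}(ii) cannot be improved.
\end{enumerate}

\subsection{Complexity result}
The algorithms of \cite[Theorems 4.6, 4.7]{bddp} take of order $\sum_x d_x^2$ steps. With hubs this can reach order $Kn^2$. The next result removes the dependence on hubs, at the price of a sampling error which can be made smaller than the worst-case randomization error. A step is a unit-cost arithmetic operation, memory access, or uniform draw from $S$.

\begin{thm}[WORST-CASE COMPLEXITY]\label{t:algorithm}
Let the friend sets be given, and put $K^*:=\max_xK_x$. Sort each $\cP_x$, using $O(nK^*\log n)$ triplet comparisons in total. No further comparisons are needed for the following.
\begin{enumerate}
\item[(a)] The promoted cohesion matrix can be computed exactly in $O(n(K^*)^2)$ steps.
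\item[(b)] For any integer $L\geq1$, in $O(nK^*(K^*+L+\log n))$ steps one can compute unbiased estimates $\widehat C_{x,v}$ of all the $C^F_{x,v}$, and $\widehat\tau$ of $\tau$, with
\[
\p\Big[|\widehat C_{x,v}-C^F_{x,v}|\geq\frac t{n-1}\Big]\leq2e^{-16Lt^2};\qquad
\p\Big[|\widehat\tau-\tau|\geq\frac\theta n\Big]\leq2e^{-32L(n-1)\theta^2}.
\]
\end{enumerate}
\end{thm}

Table \ref{t:summary} collects the results.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
 & Baron et al.\ \cite{bddp} & This paper\\
\hline
Exponent for cohesion error $\theta$ & $K^2\theta^2$ & $K(n-1)^2\theta^2$\\
\quad when $\theta=o(1/n)$ & $K^2\theta^2$ & $(3-o(1))K(n-1)^2\theta^2$\\
\hline
Exponent for threshold error $\theta/n$ & $4K^2\theta^2/9$ & $K(n-1)\theta^2/2$\\
\hline
Steps for $C^{\cP}$ & $O(\sum d_x^2)$, exact & $O(nK^2)$, exact\\
Steps for $C^F$ and $\tau$ & $O(\sum d_x^2)$, exact & $O(nK(K+\log n))$, sampled\\
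\hline
\end{tabular}
\medskip
\caption{SUMMARY: \textit{all friend sets have size $K$, and $L=K$.}}
\label{t:summary}
\end{table}

\section{Averaging over the order of the strangers}\label{s:averages}

\subsection{A recurrence for stranger averages}
Take a relegated pair with range of influence $m$, and put $\rho:=n-m$. By (\ref{e:N}), its focus size $N$ has the following law. Draw one distinguished uniform variable and $\rho$ couples of uniform variables, all independent. Then $N-m$ counts the couples with a member below the distinguished variable. This description makes sense for every $m\in\{2,\ldots,n\}$.

Call a positive function $f$ on $\{2,\ldots,n\}$ \textbf{admissible} if $f(k)$ is nonincreasing and $kf(k)$ is nondecreasing. Put $\phi_f(m):=\E f(N)$, and $\Delta_f(m):=\phi_f(m)-\phi_f(m+1)$ for $m<n$. Set $\Delta_f(n):=0$.

\begin{lem}\label{l:recurrence}
For admissible $f$ and $2\leq m\leq n$,
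\[
f(m)-\phi_f(m)=2(n-m)\Delta_f(m);\qquad 0\leq\Delta_f(m)\leq\frac{f(m)}{2n}.
\]
\end{lem}

\begin{proof}
The case $m=n$ is trivial. Otherwise consider the smallest of the $2\rho+1$ variables. If it is the distinguished one, then $N=m$. If not, its couple is certainly counted, and the other $2\rho-1$ variables are still in uniformly random order. Hence
\begin{equation}\label{e:recurrence}
(2\rho+1)\phi_f(m)=f(m)+2\rho\,\phi_f(m+1),
\end{equation}
which is the identity. Also $f(m)\geq\phi_f(m)\geq f(n)\geq mf(m)/n$. Thus $0\leq f(m)-\phi_f(m)\leq\rho f(m)/n$, and we divide by $2\rho$.
\end{proof}

For $f(k)=1/k$ we write simply $\phi$ and $\Delta$. This $\phi$ is the function $\phi_n$ of \cite{bddp}, where it is evaluated asymptotically. Starting from $\phi(n)=1/n$, formula (\ref{e:recurrence}) tabulates it exactly in $O(n)$ steps.

\subsection{Conditional independence of the foci at one object}
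Fix $x$, and let $\cG$ be the $\sigma$-field generated by $(\eta_{x,y})_{y\in\cR_x}$. List $\cR_x$ as $y(1),y(2),\ldots$ in increasing order of $\eta_{x,y}$. Let $\rho_j$ count the $i>j$ with $\{y(i),y(j)\}\in\cR$.

\begin{lem}\label{l:independent}
Given $\cG$, the variables $n-N_{x,y(j)}$ are independent, with respective laws $\Bin(\rho_j,1-\eta_{x,y(j)})$. Moreover
\begin{equation}\label{e:ladder}
N_{x,y(j)}\geq n-\rho_j\geq d_x+1+j.
\end{equation}
\end{lem}

\begin{proof}
By (\ref{e:N}), $n-N_{x,y(j)}$ counts the relegated pairs $\{y(i),y(j)\}$ with $i>j$ and $\eta_{y(i),y(j)}>\eta_{x,y(j)}$. A pair is examined only for the smaller of its two indices. Different $j$ therefore use disjoint sets of variables, all independent of $\cG$. Finally $\rho_j\leq|\cR_x|-j=n-1-d_x-j$.
\end{proof}

\section{Proving concentration of measure for the cohesion matrix}\label{s:entries}

Fix an entry, and abbreviate $X:=X_{x,v}$ and $d:=d_x$. We may assume $\cR_x\neq\emptyset$. All we use about the weights in (\ref{e:X}) is that they are deterministic and lie in $[0,1]$. We treat $X-\E[X|\cG]$ and $\E[X|\cG]-\E X$ in turn.

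\subsection{Fluctuations from pairs which avoid $x$}
Recall two standard bounds \cite[Chapter 2]{bou}, those of Hoeffding and Bernstein. If $Y$ takes values in an interval of length $b$, then
\begin{equation}\label{e:classical}
\log\E e^{\lambda(Y-\E Y)}\leq\frac{\lambda^2b^2}{8};\qquad
\log\E e^{\lambda(Y-\E Y)}\leq\frac{\lambda^2\Var Y}{2(1-b|\lambda|/3)}\quad(b|\lambda|<3).
\end{equation}

\begin{prop}\label{p:avoid}
The quantity $\log\E[e^{\lambda(X-\E[X|\cG])}\,|\,\cG]$ is at most $\lambda^2/(8d)$ for all real $\lambda$. For $|\lambda|<2d$ it is also at most
\[
\frac{\lambda^2}{2(1-|\lambda|/(2d))}\cdot\frac{27}{512(d+\frac12)^2}.
\]
\end{prop}

\begin{proof}
Condition on $\cG$. By Lemma \ref{l:independent}, $X$ is a sum of independent terms, the $j$-th of which lies in $[0,1/(d+1+j)]$. Hoeffding's bound gives the first claim, since $\sum_{j\geq1}(d+1+j)^{-2}\leq1/d$.

Next, $N_{x,y(j)}$ is $n-\rho_j$ plus a binomial variable. By Lemma \ref{l:binomial}(b), the $j$-th term has variance at most $\frac{27}{256}(d+j)^{-3}$. By convexity,
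\[
\sum_{j\geq1}(d+j)^{-3}\leq\int_{d+1/2}^\infty w^{-3}\,dw=\frac1{2(d+\frac12)^2}.
\]
Bernstein's bound with $b=1/d$ gives the second claim.
\end{proof}

\subsection{Revealing the strangers of $x$ in continuous time}
The variables $T_y:=-\log(1-\eta_{x,y})$, for $y\in\cR_x$, are independent exponentials of rate one. At time $s\geq0$ put
\[
A_s:=\{y\in\cR_x:T_y>s\};\qquad r:=|A_s|;\qquad q:=e^{-s};\qquad
\rho_y(s):=|\cR_y\cap A_s|.
\]
Each element leaves $A_s$ at rate one. Write $y\sim z$ when $y,z\in A_s$ and $\{y,z\}\in\cR$.

Let $B$ be $\Bin(\rho,q)$ and let $B'$ be $\Bin(\rho-1,q)$. Define
\[
\alpha(\rho,s):=\E\frac1{n-B};\qquad
\omega(\rho,s):=\E\phi(n-B);\qquad
\beta(\rho,s):=q\,\E\Delta(n-1-B'),
\]
with $\beta(0,s):=0$. These satisfy
\begin{equation}\label{e:three}
\alpha-\omega=2\rho\beta;\qquad
\frac{\partial\omega}{\partial s}=-\rho\beta;\qquad
\omega(\rho,s)-\omega(\rho-1,s)=\beta(\rho,s)\quad(\rho\geq1).
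\end{equation}
For the first identity, Lemma \ref{l:recurrence} gives $\alpha-\omega=\E[2B\Delta(n-B)]$, and $\E[Bh(B)]=\rho q\,\E h(B'+1)$ for any function $h$. The second follows from $\frac{\partial}{\partial q}\E h(B)=\rho\,\E[h(B'+1)-h(B')]$. For the third, condition on the last Bernoulli trial.

Consider the bounded process
\[
M_s:=\sum_{y\in\cR_x\setminus A_s}a_y\,\alpha(\rho_y(T_y),T_y)+\sum_{y\in A_s}a_y\,\omega(\rho_y(s),s).
\]
It starts at $M_0=\sum_y a_y\phi(m_{x,y})=\E X$. By Lemma \ref{l:independent}, it ends at $M_\infty=\E[X|\cG]$.

Put $b_y:=a_y\beta(\rho_y(s),s)$. When $z$ leaves $A_s$, its own term changes from $a_z\omega$ to $a_z\alpha$, and $\rho_y$ drops by one for every $y\sim z$. By (\ref{e:three}), the jump of $M$, in terms of the state just before it, is
\begin{equation}\label{e:jump}
J_z=2\rho_zb_z-\sum_{y\sim z}b_y=\sum_{y\sim z}(2b_z-b_y).
\end{equation}
Between jumps,
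\begin{equation}\label{e:drift}
\frac{dM_s}{ds}=-\sum_{y\in A_s}\rho_yb_y=-\sum_{z\in A_s}J_z.
\end{equation}

A single scalar controls all these jumps, whatever the graph:
\[
\mu_s:=n-1-q\max\{r-1,0\}.
\]
It is nondecreasing, and $\mu_0=d+1$. For $y\in A_s$ we have $\rho_y\leq r-1$. Thus the bound $\Delta(m)\leq1/(2nm)$ and Lemma \ref{l:binomial}(a) give
\begin{equation}\label{e:bbound}
0\leq b_y\leq\frac{q}{2n(n-1-\rho_yq)}\leq\frac q{2n\mu_s}.
\end{equation}

\subsection{An exponential supermartingale}

\begin{prop}\label{p:reveal}
The inequality
\[
\log\E e^{\lambda(\E[X|\cG]-\E X)}\leq\frac{\gamma\lambda^2}{d+\frac12}
\]
holds with $\gamma=1/8$ for all real $\lambda$, and with $\gamma=1/(12-6|\lambda|/d)$ for $|\lambda|<2d$.
\end{prop}

\begin{proof}
Put $W_s:=\gamma\lambda^2/(\mu_s-\frac12)$ and $Z_s:=\exp(\lambda M_s+W_s)$. The process $Z$ is bounded, has fewer than $n$ jumps, and has bounded derivative between them. Let $D_s$ be the amount by which $W$ would fall if an element left $A_s$ at time $s$. Compensating the rate one jumps shows that $Z_s-\int_0^sZ_{s'}\mathcal L_{s'}\,ds'$ is a martingale, where by (\ref{e:drift})
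\[
\mathcal L_s=\frac{dW_s}{ds}+\sum_{z\in A_s}\big(e^{\lambda J_z-D_s}-1-\lambda J_z\big).
\]
We claim that $\mathcal L_s\leq0$. Once $r\leq1$, both $M$ and $W$ are constant, so assume $r\geq2$. Write $\mu=\mu_s$, and set
\[
u:=\frac{\lambda qr}{n\mu};\qquad\epsilon:=\gamma u^2.
\]
A jump raises $\mu$ by $q\leq1$. Hence
\[
D_s=\frac{\gamma\lambda^2q}{(\mu-\frac12)(\mu-\frac12+q)}\geq\frac{\gamma\lambda^2q}{\mu^2}\geq\epsilon.
\]
Between jumps $\mu$ grows at rate $(r-1)q$. Since $(r-1)n^2\geq(r-1)(r+1)^2\geq r^3$,
\[
\frac{dW_s}{ds}\leq-\frac{\gamma\lambda^2(r-1)q}{\mu^2}\leq-r\epsilon.
\]
By (\ref{e:bbound}), the numbers $c_y:=2n\mu b_y/q$ lie in $[0,1]$. Using (\ref{e:jump}), we obtain
\[
\mathcal L_s\leq\sum_{z\in A_s}(e^{\xi_z-\epsilon}-1-\xi_z-\epsilon),\qquad
\xi_z:=\lambda J_z=\frac u{2r}\sum_{y\sim z}(2c_z-c_y).
\]
Lemma \ref{l:graph} says that this sum is nonpositive if $\epsilon\geq u^2/8$, or if $|u|<2$ and $\epsilon\geq u^2/(12-6|u|)$. Since $|u|\leq|\lambda|/d$, this covers both choices of $\gamma$.

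Thus $Z$ is a bounded supermartingale. As $W\geq0$, we get $\E e^{\lambda M_\infty}\leq e^{\lambda M_0+W_0}$, which is the assertion.
\end{proof}

\subsection{Proof of Theorem \ref{t:main}(i)}
Condition on $\cG$, and apply Proposition \ref{p:avoid} followed by Proposition \ref{p:reveal}. Their first bounds give
\[
\log\E e^{\lambda(X-\E X)}\leq\frac{\lambda^2}{4d},\qquad\lambda\in\R.
\]
Markov's inequality with $\lambda=\pm2dt$ yields $\p[|X-\E X|\geq t]\leq2e^{-dt^2}$.

For their second bounds, note that
\[
\frac{27}{512(d+\frac12)^2}\leq\frac1{12d(d+\frac12)}=\frac1{6d}-\frac1{6(d+\frac12)}.
\]
Consequently
\[
\log\E e^{\lambda(X-\E X)}\leq\frac{\lambda^2}{12d-6|\lambda|},\qquad|\lambda|<2d.
\]
Letting $\lambda\to0$ gives $\Var X\leq1/(6d)$. Taking $\lambda=\pm6dt/(1+3t)$ gives $\p[|X-\E X|\geq t]\leq2e^{-3dt^2/(1+3t)}$. Formula (\ref{e:reduce}) completes the proof. \qed

\section{Proving concentration of measure for the threshold}\label{s:threshold}

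\subsection{Revealing all relegated pairs}
Fix an admissible $f$, and put $\Theta_f:=\sum_{e\in\cR}f(N_e)$. Remove the pairs from $\cR$ one at a time, in increasing order of $\eta$, recording only their identities. Let $J_1,J_2,\ldots$ be the increments of the Doob martingale of $\Theta_f$ for this filtration.

\begin{lem}\label{l:variation}
For every order of removal, $|J_i|\leq\max f$ for all $i$, and
\[
\sum_iJ_i^2\leq\frac12\sum_{x}\sum_{k=d_x+2}^nf(k)^2.
\]
\end{lem}

\begin{proof}
Let $\cR'$ be the graph remaining just before step $i$. Put $d'_x:=n-1-|\cR'_x|$, and define $m'_e$ from $\cR'$ as in (\ref{e:m}). Thus $m'_e\geq d'_x+2$ whenever $x\in e$.

The order of the remaining pairs is uniform, and (\ref{e:N}) holds for them with $\cR'$ in place of $\cR$. The conditional mean of $f(N_e)$ is therefore $\phi_f(m'_e)$ for each $e\in\cR'$. If $e=\{x,y\}$ is removed next, then $N_e=m'_e$. The only other change is that $m'_{x,z}$ and $m'_{y,z}$ rise by one, for each $z\in\cR'_x\cap\cR'_y$. Hence
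\[
J_i=\big(f(m'_e)-\phi_f(m'_e)\big)-\sum_{z\in\cR'_x\cap\cR'_y}\big(\Delta_f(m'_{x,z})+\Delta_f(m'_{y,z})\big).
\]
By Lemma \ref{l:recurrence}, the first bracket and the sum both lie between $0$ and $\frac12(f(d'_x+2)+f(d'_y+2))$. This gives $|J_i|\leq\max f$, and also
\[
J_i^2\leq\tfrac12\big(f(d'_x+2)^2+f(d'_y+2)^2\big).
\]
As the pairs containing $x$ are removed, $d'_x+2$ takes each value from $d_x+2$ to $n$ exactly once. Summing over $i$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{t:main}(ii)}
Fix $\lambda\neq0$, and choose the admissible function
\[
f(k):=\min\Big\{\frac1k,\frac1{2|\lambda|}\Big\},
\]
so that $|\lambda J_i|\leq1/2$. We use the elementary inequality $e^{w-w^2}\leq1+w$ for $w\geq-1/2$, a familiar device for second-order bounds \cite{ces}. It shows that each factor $e^{\lambda J_i-\lambda^2J_i^2}$ has conditional mean at most one. By Lemma \ref{l:variation},
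\[
\log\E e^{\lambda(\Theta_f-\E\Theta_f)}\leq\frac12\sum_x\sum_{k=d_x+2}^n\lambda^2f(k)^2.
\]
The function $1/k-f(k)$ is nonnegative and nonincreasing. So (\ref{e:ladder}) bounds the remainder deterministically:
\[
0\leq\Theta-\Theta_f\leq\frac12\sum_x\sum_{k=d_x+2}^n\Big(\frac1k-f(k)\Big).
\]
Put $w=|\lambda|/k$. The quantity $\lambda^2f(k)^2+|\lambda|(1/k-f(k))$ equals $w^2$ if $w\leq1/2$, and equals $w-1/4\leq w^2$ otherwise. Therefore
\[
\log\E e^{\lambda(\Theta-\E\Theta)}\leq\frac{\lambda^2}2\sum_x\sum_{k\geq d_x+2}\frac1{k^2}\leq\frac{\lambda^2H}2.
\]
This holds for all $\lambda$, so $\p[|\Theta-\E\Theta|\geq t]\leq2e^{-t^2/(2H)}$. Take $t=(n-1)\theta$ and use (\ref{e:reduce}). The last inequality of the theorem follows from $H\leq n/(K+1)\leq(n-1)/K$. \qed

\section{Lower bounds on the fluctuations}\label{s:lower}

\subsection{The influence of one relegated pair}
Define
\[
g_m(w):=\E\frac1{n-B},\qquad B\sim\Bin(n-m,w^2).
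\]
By (\ref{e:N}), $g_{m_e}(w)$ is the mean of $1/N_e$ given $\eta_e=1-w$. Write $\sd(h)$ for the standard deviation of a function $h$ of a uniform variable, and put $\sigma_m:=\sd(g_m)$.

\begin{lem}\label{l:sigma}
We have $\sigma_m^2\leq1/(2n(m-1))$. As $m/n\to0$, we have uniformly $\sigma_m^2\geq(1-o(1))/(2nm)$.
\end{lem}

\begin{proof}
We may assume $\rho:=n-m\geq1$. Let $B'$ be $\Bin(\rho-1,w^2)$. By Lemma \ref{l:binomial}(a),
\[
0\leq g_m(w)-\frac1n=\E\frac{B}{n(n-B)}=\frac{\rho w^2}n\,\E\frac1{n-1-B'}\leq\frac{\rho w^2}{n(n-1-\rho w^2)}.
\]
Square, use $w^4\leq w$, and integrate. This gives $\sigma_m^2\leq\rho/(2n^2(m-1))$, and hence the upper bound.

Jensen's inequality gives $g_m(w)\geq1/(n-\rho w^2)\geq1/(m+2n(1-w))$. Hence $\int_0^1g_m^2\geq1/(m(m+2n))$. Summing the bound on $\Delta$ in Lemma \ref{l:recurrence} gives $\int_0^1g_m=\phi(m)\leq(3+\log(n/m))/(2n)$. Thus
\[
2nm\,\sigma_m^2\geq\frac1{1+m/(2n)}-\frac m{2n}\Big(3+\log\frac nm\Big)^2.\qedhere
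\]
\end{proof}

Write $e'\bowtie e$ when $e$ and $e'$ are distinct sides of a triangle of $\cR$.

\begin{lem}\label{l:projection}
Let $Y=\sum_{e\in\cR}a_e/N_e$, with deterministic weights. Up to an additive constant, $\E[Y\,|\,\eta_e=1-w]$ equals $h_e(w)$, where
\[
h_e:=a_eg_{m_e}-\sum_{e'\bowtie e}\frac{a_{e'}\,g_{m_{e'}}}{2(n-m_{e'})}.
\]
For any set $\mathcal E\subset\cR$, the variable $\widehat Y:=\sum_{e\in\mathcal E}(\E[Y|\eta_e]-\E Y)$ satisfies
\begin{equation}\label{e:hajek}
\Var Y=\sum_{e\in\mathcal E}\sd(h_e)^2+\Var(Y-\widehat Y).
\end{equation}
\end{lem}

\begin{proof}
For $e'\neq e$, the size $N_{e'}$ depends on $\eta_e$ only if $e'\bowtie e$. In that case let $\rho=n-m_{e'}$, and put
\[
\kappa(w):=\E\Big[\frac1{n-1-B'}-\frac1{n-B'}\Big],\qquad B'\sim\Bin(\rho-1,w^2).
\]
Given $\eta_e=1-w$ and $\eta_{e'}=1-w'$, the triangle containing $e$ is counted in (\ref{e:N}) with probability $w'1_{\{w'>w\}}$. The other $\rho-1$ triangles on $e'$ are counted independently, each with probability $(w')^2$. So $\E[1/N_{e'}\,|\,\eta_e=1-w]$ is a constant plus $\int_w^1w'\kappa(w')\,dw'$. The derivative of $g_{m_{e'}}$ at $w$ is $2\rho w\kappa(w)$, which proves the formula for $h_e$.

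Identity (\ref{e:hajek}) is H\'ajek's \cite{haj}: the summands of $\widehat Y$ are independent, and each is uncorrelated with $Y-\widehat Y$.
\end{proof}

For $Y=X_{x,v}$ and $z\in\cR_x$, the formula reads
\begin{equation}\label{e:hz}
h_{x,z}=a_zg_{m_{x,z}}-\sum_{y\in\cR_x\cap\cR_z}\frac{a_y\,g_{m_{x,y}}}{2(n-m_{x,y})}.
\end{equation}

\subsection{Proof of Theorem \ref{t:lower}(a): arbitrary graphs}
A given $y$ occurs in the sum in (\ref{e:hz}) for exactly $n-m_{x,y}$ values of $z$. The triangle inequality therefore gives $\sum_z\sd(h_{x,z})\geq\frac12\sum_ya_y\sigma_{m_{x,y}}$. By (\ref{e:hajek}) and Cauchy--Schwarz,
\[
\Var X_{x,v}\geq\frac1{4n}\Big(\sum_{y\in\cR_x}a_y\sigma_{m_{x,y}}\Big)^2.
\]
Let $V$ consist of the $y\in\cR_x$ with $a_y=1$ and $d_y\leq\sqrt{nK}$. Since $\sum_yd_y\leq2nK$, the set $V$ omits at most $1+d_x+d_v+2\sqrt{nK}=o(n)$ objects. On $V$ we have $m_{x,y}=o(n)$ uniformly, and the average of $m_{x,y}$ is at most
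\[
2+d_x+2nK/|V|\leq(3+o(1))(d_x+1).
\]
Lemma \ref{l:sigma} and the convexity of $m^{-1/2}$ give
\[
\sum_{y\in V}\sigma_{m_{x,y}}\geq\frac{(1-o(1))\,n}{\sqrt{6n(d_x+1)}},
\]
and the result follows. \qed

\subsection{Proof of Theorem \ref{t:lower}(b): the star}
Let $S=\{x_0,\ldots,x_{n-1}\}$, where each object ranks the others by index. This is the star metric of \cite[Section 5.5]{bddp}. Call $x_0,\ldots,x_{K-1}$ hubs, and the other objects leaves. A pair is promoted exactly when it contains a hub. Leaves thus have degree $K$, and $m_e=K+2$ for every $e\in\cR$.

Take $x=x_{\lfloor n/3\rfloor}$ and $v=x_0$. For a leaf $y$, we have $a_y=1$ exactly when its index exceeds $\lfloor n/3\rfloor$. By (\ref{e:hz}), $h_{x,z}=(a_z-\frac13+o(1))g_{K+2}$, uniformly in $z$. Lemma \ref{l:sigma} gives
\[
\sum_{z\in\cR_x}\sd(h_{x,z})^2=\Big(\frac23\cdot\frac49+\frac13\cdot\frac19+o(1)\Big)\frac{n}{2nK}=\frac{1+o(1)}{6K}.
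\]
Let $\widehat Y$ be the projection of $X_{x,v}$ in Lemma \ref{l:projection}, with $\mathcal E$ the relegated pairs at $x$. Since $\Var X_{x,v}\leq1/(6K)$, identity (\ref{e:hajek}) forces $\Var(X_{x,v}-\widehat Y)=o(1/K)$. The summands of $\widehat Y$ are independent, centered, and bounded by $O(1/K)=o(K^{-1/2})$. By Lindeberg's theorem $\sqrt{6K}\,\widehat Y$ is asymptotically standard normal, and hence so is $\sqrt{6K}(X_{x,v}-\E X_{x,v})$. \qed

\subsection{Proof of Theorem \ref{t:lower}(c): two stars}
Take two stars of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, with each object ranking its own star first. Apply Lemma \ref{l:projection} to $\Theta$, with $e$ a pair of leaves from the same star. The third vertex of a relegated triangle on $e$ has one of three types:
\begin{itemize}
\item one of $(\frac12+o(1))n$ leaves of that star, giving two sides with $m=K+2$;
\item one of $(\frac12+o(1))n$ leaves of the other star, giving two sides with $m=2K+2$;
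\item one of the $K$ hubs of the other star, giving two sides with $m=m^*=(\frac12+o(1))n$.
\end{itemize}
Hence $h_e=(\frac12+o(1))g_{K+2}-(\frac12+o(1))g_{2K+2}-o(1)g_{m^*}$. By Lemma \ref{l:sigma},
\[
\sd(h_e)\geq\frac1{2\sqrt{2n(K+2)}}\Big(1-\sqrt{\frac{K+2}{2K+1}}-o(1)\Big).
\]
Since $K\geq2$, the bracket is at least $1-\sqrt{4/5}-o(1)$. There are $(\frac14+o(1))n^2$ such pairs $e$, so (\ref{e:hajek}) gives $\Var\Theta\geq cn/K$. Now apply (\ref{e:reduce}). \qed

\section{Computing cohesion in the presence of hubs}\label{s:algorithm}

\subsection{Batched intersections}
Let $r_x(y)\in\{1,\ldots,d_x\}$ be the rank of $y$ in $\cP_x$. Store both ranks with each promoted pair. Note that $\sum_xd_x\leq2nK^*$.

\begin{lem}\label{l:batch}
Given a list $Q$ of ordered pairs $(x,y)$, we can decide for each whether it is promoted, and list $\cP_x\cap\cP_y$, in a total of $O(nK^*+\sum_{(x,y)\in Q}d_x)$ steps. Each listed $z$ comes with the ranks stored at $\{x,z\}$ and $\{y,z\}$.
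\end{lem}

\begin{proof}
Group $Q$ by second coordinate. For each $y$, mark the elements of $\cP_y$ in an array indexed by $S$, recording their ranks. Scan $\cP_x$ for every $(x,y)\in Q$, then erase the marks. Each set $\cP_y$ is marked only once.
\end{proof}

Apply this to the pairs $(x,y)$ with $y\in\Gamma_x$, discarding repeats of the same unordered pair. As in \cite{chi}, we obtain all the triangles on every promoted pair. The cost is $O(\sum_xK_xd_x)=O(n(K^*)^2)$.

\subsection{Proof of Theorem \ref{t:algorithm}(a)}\label{s:promoted}
Let $\{x,y\}\in\cP$. The set $U_{x\|y}$ consists of $x$ and the $z\in\cP_x$ with $z\prec_xy$, except those $z\in\cP_y$ for which $y\prec_zx$. Hence
\[
|U_{x\|y}|=r_x(y)-|\{z\in\cP_x\cap\cP_y:z\prec_xy,\ y\prec_zx\}|.
\]
One pass through the triangles gives $N_{x,y}$ for all promoted pairs, and so the diagonal of $C^{\cP}$. For $v\in\cP_x$,
\[
(n-1)C^{\cP}_{x,v}=\sum_{\substack{y\in\cP_x\\ v\prec_xy}}\frac1{N_{x,y}}
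-\sum_{\substack{y\in\cP_x\cap\cP_v\\ v\prec_xy,\ y\prec_vx}}\frac1{N_{x,y}}.
\]
The first sums are suffix sums of the sorted list $\cP_x$, and cost $O(d_x)$ for all $v$ together. The second sums need one more pass through the triangles. \qed

\subsection{Proof of Theorem \ref{t:algorithm}(b)}
It remains to estimate $\E X_{x,v}=\sum_{y\in\cR_x}a_y\phi(m_{x,y})$. We compute an approximation based on degrees exactly, and sample the difference.

\medskip\noindent\textbf{Approximation by degrees: }
Tabulate $\phi$ by (\ref{e:recurrence}). Put $\pi_y:=\phi(\min\{d_y+2,n\})$ and $\pi_{x,y}:=\min\{\pi_x,\pi_y\}$. For a relegated pair, $\pi_{x,y}=\phi(k)$ with $k=2+\max\{d_x,d_y\}$, while $k\leq m_{x,y}\leq2k-2$. Lemma \ref{l:recurrence} gives
\begin{equation}\label{e:residual}
0\leq\pi_{x,y}-\phi(m_{x,y})\leq\frac1{2n}\sum_{j=k}^{2k-3}\frac1j\leq\frac{\log2}{2n}.
\end{equation}
Let $G_{x,v}:=\sum_{y\in\cR_x}a_y\pi_{x,y}$. Sorting the $\pi_y$ and taking prefix sums gives $\sum_{y\in S}\pi_{x,y}$ for all $x$. Subtracting $d_x+1$ terms gives $G_{x,x}$. For $v\in\cP_x$,
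\[
G_{x,v}=G_{x,x}-\sum_{\substack{y\in\cP_v\\ y\prec_vx}}\pi_{x,y}
+\sum_{\substack{y\in\cP_v\cap\cP_x\\ y\prec_vx}}\pi_{x,y}.
\]
The last sum runs over triangles. For the middle sum, fix $v$ and traverse $\cP_v$ in the order $\prec_v$. Insert each $\pi_y$ into a balanced search tree which stores subtree sizes and sums. On reaching $x$, one query returns the sum of the stored values below $\pi_x$ and the number of other values, and these determine the middle sum. All the $G_{x,v}$ therefore cost $O(nK^*(K^*+\log n))$ steps.

\medskip\noindent\textbf{Sampling the difference: }
For each $x$, independently draw $Y_1,\ldots,Y_L$ uniformly from $S$, with replacement. Use the same sample for all $v\in\{x\}\cup\cP_x$, and set
\[
\widehat X_{x,v}:=G_{x,v}-\frac nL\sum_{i:\,Y_i\in\cR_x}a_{Y_i}\big(\pi_{x,Y_i}-\phi(m_{x,Y_i})\big).
\]
Apply Lemma \ref{l:batch} to the pairs $(x,Y_i)$. It supplies $m_{x,Y_i}$, and the weight $a_{Y_i}$ for every $v$, at total cost $O(LnK^*)$. Finally put
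\[
\widehat C_{x,v}:=C^{\cP}_{x,v}+\frac{\widehat X_{x,v}}{n-1};\qquad
\widehat\tau:=\frac1{2n}\sum_x\widehat C_{x,x}.
\]
The estimate $\widehat X_{x,v}$ has mean $\E X_{x,v}$. By (\ref{e:classical}) and (\ref{e:residual}),
\[
\log\E e^{\lambda(\widehat X_{x,v}-\E X_{x,v})}\leq\frac{\lambda^2(\log2)^2}{32L}\leq\frac{\lambda^2}{64L}.
\]
This gives the tail bound $2e^{-16Lt^2}$. The $n$ diagonal estimates are independent, and an error $\theta/n$ in $\widehat\tau$ is an error $2(n-1)\theta$ in $\sum_x\widehat X_{x,x}$. Its probability is at most $2e^{-64L(n-1)^2\theta^2/n}\leq2e^{-32L(n-1)\theta^2}$. \qed

\section{Conclusions and future work}

Stranger randomization perturbs a cohesion score by a standard deviation of at most $1/((n-1)\sqrt{6K})$, and the star attains this asymptotically. Once $K$ is large compared with $\log n$, averaging is therefore unlikely to change the decision on any promoted pair, except those very near the threshold. This accuracy can be reached in time nearly linear in $n$ on every $K$-nearest neighbor graph.

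Three questions remain. We have not found the best constant in Theorem \ref{t:main}(ii). We do not claim that the exponent in Theorem \ref{t:main}(i) is sharp when $t$ is bounded away from zero. Nor do we know whether $C^F$ can be computed exactly within the time bound of Theorem \ref{t:algorithm}.

\appendix

\section{Two elementary lemmas}

\begin{lem}[RECIPROCALS OF BINOMIALS]\label{l:binomial}
\leavevmode
\begin{enumerate}
\item[(a)] If $B'$ is $\Bin(\rho-1,q)$ with $1\leq\rho\leq n-2$, then
\[
\E\frac1{n-1-B'}\leq\frac1{n-1-\rho q}.
\]
\item[(b)] If $B$ is any binomial variable and $k>1$, then
\[
\Var\frac1{k+B}\leq\frac{27}{256(k-1)^3}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
(a) The case $q=1$ is immediate, so let $q<1$. Put $V:=1/(\rho-B')$. Summing the binomial probabilities gives the known identity $\E V=(1-q^\rho)/(\rho(1-q))$; see \cite{cha}. With $k=n-1-\rho$, we have $1/(n-1-B')=V/(1+kV)$, which is increasing and concave in $V$. Jensen's inequality bounds its mean by $1/(k+\rho(1-q))$.

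(b) The Efron--Stein inequality \cite[Theorem 3.1]{bou} states that a square-integrable function $Y$ of independent variables satisfies $\Var Y\leq\sum_i\E(Y-Y_i)^2$, whenever $Y_i$ is a function of all but the $i$-th variable. Take $Y=1/(k+B)$, and obtain $Y_i$ by setting the $i$-th trial to zero. Then
\[
\sum_i(Y-Y_i)^2=\frac{B}{(k+B)^2(k-1+B)^2}\leq\frac B{(k-1+B)^4}.
\]
Over real $B\geq0$, the right side is greatest at $B=(k-1)/3$, where it equals the stated bound.
\end{proof}

\begin{lem}[AN EXPONENTIAL INEQUALITY ON GRAPHS]\label{l:graph}
Take a simple graph on $r$ vertices, with vertex weights $c_z\in[0,1]$. For $u\in\R$, put $\xi_z:=\frac u{2r}\sum_{y\sim z}(2c_z-c_y)$. Then
\begin{equation}\label{e:graph}
\sum_z(e^{\xi_z-\epsilon}-1-\xi_z-\epsilon)\leq0
\end{equation}
if $\epsilon\geq u^2/8$, and also if $|u|<2$ and $\epsilon\geq u^2/(12-6|u|)$.
\end{lem}

\begin{proof}
The left side decreases in $\epsilon$, so we may take $\epsilon$ equal to its lower bound, and $u\neq0$. It is convex in $(c_z)$, so we may take $c$ to be the indicator of a set $A$. Let $p:=|A|/r$, and let $\bar\xi$ be the average of the $\xi_z$. Counting neighbors inside and outside $A$ shows that
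\[
\frac{\xi_z}u\in\Big[0,1-\frac p2\Big]\quad(z\in A);\qquad
\frac{\xi_z}u\in\Big[-\frac p2,0\Big]\quad(z\notin A).
\]
Also $\bar\xi/u=\sum_{z\in A}\deg(z)/(2r^2)\in[0,p/2]$.

The function $\Phi(w):=e^w-1-w$ increases as $w$ moves away from zero in either direction. The average of $\Phi(\xi_z)$ is thus at most
\[
\Psi:=p\,\Phi(u-pu/2)+(1-p)\,\Phi(-pu/2).
\]
On multiplying (\ref{e:graph}) by $e^\epsilon/r$, we see that it suffices to prove
\begin{equation}\label{e:scalar}
\Psi\leq(e^\epsilon-1)(1+\bar\xi)+\epsilon e^\epsilon.
\end{equation}
For $k\geq2$ and $w\in[0,1]$, we have $w(1-w)^k\leq\frac1{k+1}(\frac k{k+1})^k\leq\frac4{9(k+1)}$. Apply this with $w=p/2$ and with $w=1-p$:
\[
p(1-p/2)^k+(1-p)(p/2)^k\leq\frac{4(2+2^{-k})}{9(k+1)}\leq\frac1{k+1}.
\]
Expanding $\Phi$ gives
\begin{equation}\label{e:series}
\Psi\leq\sum_{k\geq2}\frac{|u|^k}{(k+1)!}.
\end{equation}

\noindent\textbf{Case $|u|<2$ and $\epsilon=u^2/(12-6|u|)$: }
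Comparison of (\ref{e:series}) with a geometric series gives $\Psi\leq u^2/(6(1-|u|/4))$. Since $1+\bar\xi\geq1-|u|/2>0$, the right side of (\ref{e:scalar}) is at least $2\epsilon(1-|u|/4)$. Now (\ref{e:scalar}) follows from $(1-|u|/4)^2\geq1-|u|/2$.

\medskip\noindent\textbf{Case $u<0$ and $\epsilon=u^2/8$: }
Put $w:=pu/2\leq0$. As $\bar\xi\geq w$, it suffices to prove (\ref{e:scalar}) with $w$ in place of $\bar\xi$. That inequality rearranges to
\[
e^{-w}(1-p+pe^u)\leq e^\epsilon(1+w+\epsilon).
\]
Hoeffding's bound (\ref{e:classical}) gives $1-p+pe^u\leq e^{2w+\epsilon}$. It remains to note that $e^w\leq1+w+w^2/2\leq1+w+\epsilon$.

\medskip\noindent\textbf{Case $u>0$ and $\epsilon=u^2/8$: }
Here $\bar\xi\geq0$, so the right side of (\ref{e:scalar}) is at least
\[
(1+\epsilon)e^\epsilon-1=\sum_{j\geq1}\frac{j+1}{8^jj!}u^{2j}.
\]
Bound the odd powers in (\ref{e:series}) by $u^{2j+1}\leq u^{2j}+u^{2j+2}/4$. The coefficient of $u^{2j}$ becomes
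\[
\frac1{(2j+1)!}+\frac1{(2j+2)!}+\frac{1_{\{j\geq2\}}}{4(2j)!}\leq\frac1{2(2j)!}.
\]
Finally $\frac1{2(2j)!}\leq\frac{j+1}{8^jj!}$, by induction. Equality holds at $j=1$. Passing from $j$ to $j+1$ multiplies the left side by $\frac1{(2j+1)(2j+2)}$ and the right side by $\frac{j+2}{8(j+1)^2}$, which is larger because $(j+2)(2j+1)>4(j+1)$.
\end{proof}

\end{document}
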